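# From Stochastic Mixability to Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mixability of a learning problem $(\ell,\mathcal F,\mathsf P)$ gives empirical risk minimization a fast rate, and it has been interpreted as an effective convexity of $\mathcal F$. We ask which models are effectively convex under every distribution. When the loss and the label set are fixed, $\mathcal F$ need not be convex, as logistic regression shows. We prove that an analytic model of dimension at least three has this property only if it is a generalized linear model: after reparametrization, $f_\theta(x)=\varphi_x(\langle a_x,\theta\rangle)$. The representation is local in general and global for identifiable models, and $\eta$-stochastic mixability makes the loss $\eta$-exp-concave in the new parameter. For all other analytic models of dimension at least three, including tanh networks on arbitrarily small parameter regions, every proper learner has worst-case excess risk $\Omega(1/\sqrt n)$. The threshold three is sharp. Every nondegenerate two-parameter family of curves has a piece which, after rescaling, is stochastically mixable under all distributions.

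## 1 Introduction

Convexity has been the main source of distribution-free fast rates since the work of Lee, Bartlett and Williamson (1998) on squared loss. Stochastic mixability (van Erven et al., 2012), later called the central condition (van Erven et al., 2015), isolates what convexity is used for. Mehta and Williamson (2014) showed that it yields the rate $\tilde O(1/n)$ for empirical risk minimization (ERM) over parametric classes. They also related its failure to non-unique risk minimizers, and concluded that it describes the effective convexity of a problem.

This condition makes no reference to a linear structure or a parametrization. One might therefore hope that it gives distribution-free fast rates for models that are far from linear, at least when their parameters are confined to a small region. We ask which models these are. *How much more general is effective convexity than convexity?*

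In dimension three and above, the only freedom in the form of the model is a choice of link functions. Theorem 6 shows that if an analytic model has a unique risk minimizer under every finitely supported distribution, then it is a generalized linear model whose loss is convex in the linear parameter. If the model is $\eta$-stochastically mixable under these distributions, the loss is $\eta$-exp-concave, with the same $\eta$. In dimension two the answer is entirely different: Theorem 9 gives stochastically mixable models that no change of coordinates makes convex.

The closest earlier results concern squared loss and $p$-losses over nonconvex classes (Lee et al., 1998; Mendelson and Williamson, 2002; Mendelson, 2008; Lecué and Mendelson, 2010). They derive slow rates from a target with two best approximations. A nonconvex compact class has such a target, but it may lie outside any prescribed label range, so these results do not say which classes are hard for, say, binary labels. Van Erven et al. (2015) give several equivalent forms of the central condition, including a convexity property of the exponentiated losses. Our Lemma 1 is a variant of their equivalences, and our task is to find the models that satisfy it. For a single binary prediction, Kamalaruban, Williamson and Zhang (2015) show that a mixable proper loss becomes exp-concave under a suitable link. We know of no earlier result that deduces a generalized linear form from stochastic mixability or from a learning rate.

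**Contributions.** The main contribution is the rigidity theorem just described, for a fixed loss and as few as two labels. From it we obtain a slow-rate lower bound for all proper learners, together with a test for it that involves only two derivatives of the model. We also show that the theorem fails in dimension two.

Section 2 turns the statistical assumption into a pointwise inequality for second derivatives. Section 3 solves this inequality by Hermite interpolation, and Section 4 integrates the solution. Sections 5 and 6 treat slow rates and two-parameter models, and Section 7 discusses what remains open. A computation needed only in dimension three is in Appendix A.

## 2 Stochastic mixability, analytic models, and domination

### 2.1 The setting

Let $\Omega\subset\mathbb R^m$ and $\tilde{\mathcal X}\subset\mathbb R^d$ be connected open sets, and let $(\theta,x)\mapsto f_\theta(x)$ be real analytic on $\Omega\times\tilde{\mathcal X}$. Let $\Theta\subset\Omega$ and $\mathcal X\subset\tilde{\mathcal X}$ be compact sets with nonempty interior. We call $\mathcal F=\{f_\theta|_{\mathcal X}:\theta\in\Theta\}$ an *analytic model*. It is compact in the supremum norm.

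The tangent space $T_\theta$ is the span of the functions $\partial f_\theta/\partial\theta_i$. The *dimension* of the model is $k=\max_{\theta\in\Omega}\dim T_\theta$. An interior point of $\Theta$ is *regular* if $\dim T_\theta=k$. Regular points are open and dense in the interior of $\Theta$. The model is *identifiable* if $m=k=\dim T_\theta$ on $\Theta$, the map $\theta\mapsto f_\theta$ is injective on $\Theta$, and $\Theta$ is the closure of its interior.

Near a regular point we may always assume $m=k$. To see this, choose $k$ inputs at which evaluation is injective on $T_\theta$, and use the values of $f_\theta$ there as the first $k$ coordinates. The derivative along any other coordinate lies in the tangent space and vanishes at those inputs, so it is zero. When $m=k$ we identify $v\in\mathbb R^k$ with $\partial_vf_\theta\in T_\theta$, and write
$$\omega_x(v)=v(x)=\partial_vf_\theta(x),\qquad Q(u,v)=\partial_u\partial_vf_\theta .$$

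Let $I$ be a compact interval containing all predictions of $\mathcal F$. For each label $y\in\mathcal Y$, the loss $\ell(y,\cdot)$ is assumed to be $C^2$ near $I$, with derivatives $\ell'$ and $\ell''$. We assume that there are two labels $y_\pm$ with
$$\ell'(y_+,t)>0>\ell'(y_-,t)\qquad\text{for all }t\in I .$$
This covers squared loss and log loss with labels $0,1$ and predictions in $(0,1)$. Put $C=\max|\ell''(y_\pm,t)|/\min|\ell'(y_\pm,t)|$, with both extrema over the two labels and $t\in I$. We write $\ell_f(x,y)=\ell(y,f(x))$.

### 2.2 Stochastic mixability under every distribution

Let $f^*$ minimize $\mathsf P\ell_f$ over $\mathcal F$, and let $Z_f=\ell_f-\ell_{f^*}$. The problem is *$\eta$-stochastically mixable* if
$$\mathsf P e^{-\eta Z_f}\le1\qquad\text{for all }f\in\mathcal F. \tag{1}$$
It has a *unique minimizer* if all minimizers have the same loss $\mathsf P$-almost surely. We use the following assumptions.

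- $(\mathrm U_\eta)$, for $\eta>0$: condition (1) holds for every finitely supported $\mathsf P$ on $\mathcal X\times\mathcal Y$.
- $(\mathrm U_0)$: the minimizer is unique for every finitely supported $\mathsf P$.

By the equality case of Jensen's inequality, (1) implies uniqueness. Hence $(\mathrm U_0)$ holds even if the constant in (1) is allowed to depend on $\mathsf P$.

### 2.3 Generalized linear models

We say that $\mathcal F$ is a *generalized linear model* (GLM) on a connected set $U\subset\Theta$ if
$$f_\theta(x)=\varphi_x\bigl(\langle a_x,D(\theta)\rangle\bigr)\qquad(\theta\in U,\ x\in\mathcal X). \tag{2}$$
Here $D$ is an analytic map of rank $k$ into $\mathbb R^k$, $a_x\in\mathbb R^k$, and each link $\varphi_x$ is analytic with $\varphi_x'>0$. The links may depend on the input. The *composite losses* are the functions $t\mapsto\ell(y,\varphi_x(t))$ on the intervals $\langle a_x,D(U)\rangle$.

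Differentiating (2) twice gives a necessary condition. At each $\theta\in U$, the function $c(x)=\varphi_x''/(\varphi_x')^2$ satisfies
$$\partial_u\partial_vf_\theta-c\,\partial_uf_\theta\,\partial_vf_\theta\in T_\theta\qquad\text{for all }u,v\in\mathbb R^m. \tag{3}$$

If the composite losses are $\eta$-exp-concave and the linear parameter ranges over a compact convex set, then $(\mathrm U_\eta)$ holds. This is known (see Mehta, 2017). Indeed, optimality of $f^*$ along the parameter segment towards $f$ gives $\mathsf P\log(1-\lambda+\lambda e^{-\eta Z_f})\le0$, and one divides by $\lambda$ and lets $\lambda\downarrow0$. Our goal is the converse.

### 2.4 Domination

**Lemma 1 (Domination).** *Assume $(\mathrm U_\eta)$ for some $\eta\ge0$. Let $f,g\in\mathcal F$ and $0<\lambda<1$, and put*
$$u=-\tfrac1\eta\log\bigl(\lambda e^{-\eta\ell_f}+(1-\lambda)e^{-\eta\ell_g}\bigr),$$
*read as $\lambda\ell_f+(1-\lambda)\ell_g$ when $\eta=0$. Some $h\in\mathcal F$ satisfies $\ell_h\le u$ on $\mathcal X\times\mathcal Y$. It lies strictly between $f$ and $g$ wherever they differ, and*
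$$|h-\lambda f-(1-\lambda)g|\le C\lambda(1-\lambda)(f-g)^2\qquad\text{on }\mathcal X. \tag{4}$$

*Proof.* Every finitely supported $\mathsf P$ has $\mathsf P\ell_{f^*}\le\mathsf Pu$. This is clear for $\eta=0$. For $\eta>0$ it follows from $\mathsf Pe^{\eta(\ell_{f^*}-u)}\le1$ and Jensen's inequality.

By compactness it suffices to dominate $u$ on a finite set of $N$ points. Let $L\subset\mathbb R^N$ be the set of loss vectors. For $\beta>0$, let $z$ minimize $\sum_ie^{\beta(z_i-u_i)}$ over $\operatorname{conv}L$, and put $d_i=z_i-u_i$. Then $z$ minimizes the risk over $\operatorname{conv}L$ for the distribution with masses proportional to $e^{\beta d_i}$. These masses are positive, so uniqueness gives $z\in L$. By the first paragraph, $\sum_id_ie^{\beta d_i}\le0$. Each term is at least $-1/\beta$, so $\max_id_i\le N/\beta$. Now let $\beta\to\infty$.

Finally, $\ell_h\le u\le\lambda\ell_f+(1-\lambda)\ell_g$. Strict monotonicity of $\ell(y_\pm,\cdot)$ gives betweenness. Taylor expansion about $\lambda f+(1-\lambda)g$ gives the two sides of (4), one for each of the labels $y_\pm$. ∎

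**Lemma 2 (Second-Order Domination).** *Assume $(\mathrm U_\eta)$ and let $\theta$ be regular. For every $v\in T_\theta$ there is $w\in T_\theta$ such that $R=Q(v,v)+w$ satisfies*
$$\ell'R+\ell''v^2\ge\eta(\ell'v)^2\qquad\text{on }\mathcal X\times\mathcal Y, \tag{5}$$
*where $\ell'$ and $\ell''$ are evaluated at $(y,f_\theta(x))$. In particular,*
$$|Q(v,v)+w|\le Cv^2\qquad\text{on }\mathcal X. \tag{6}$$

*Proof.* Apply Lemma 1 to $f_{\theta\pm\varepsilon v}$ with $\lambda=1/2$, obtaining $h_\varepsilon$. By (4), the functions $(h_\varepsilon-f_\theta)/\varepsilon^2$ are uniformly bounded. Choose $x_1,\dots,x_k$ at which evaluation is injective on $T_\theta$. Along a sequence $\varepsilon\to0$, the functions converge at these points to the values of some $-w/2\in T_\theta$.

We claim that they converge to $-w/2$ at every $x_0\in\mathcal X$. The argument is borrowed from the theory of sets of positive reach (Federer, 1959). Suppose that a subsequence has a different limit at $x_0$. Let $\mathcal F'\subset\mathbb R^{k+1}$ be the set of value vectors of $\mathcal F$ at $x_0,\dots,x_k$. It is compact, and it is Lebesgue null by Sard's theorem.

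Consider the vectors of $f_\theta$, $h_\varepsilon$ and $f_{\theta+\varepsilon^2e_i}$ for $i\le k$. They span a simplex of diameter $O(\varepsilon^2)$ that contains a ball of radius $2\kappa\varepsilon^2$, for a fixed $\kappa>0$. The simplex therefore contains a ball of radius $\kappa\varepsilon^2$ about some $z\notin\mathcal F'$. Let $g\in\mathcal F'$ be nearest to $z$, and put $\nu=(z-g)/|z-g|$. Letting $\lambda\downarrow0$ in (4) and using the minimality of $g$ gives
$$\langle\nu,f-g\rangle\le C|f-g|^2\qquad(f\in\mathcal F').$$
Thus $\langle\nu,\cdot-g\rangle\le O(\varepsilon^4)$ on the simplex. But this function is at least $\kappa\varepsilon^2$ at $z+\kappa\varepsilon^2\nu$. This contradiction proves the claim.

Comparing the terms of order $\varepsilon^2$ in $\ell_{h_\varepsilon}\le u$ now gives
$$-\ell'w\le\ell'Q(v,v)+\ell''v^2-\eta(\ell'v)^2,$$
which is (5). The labels $y_\pm$ give (6). ∎

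## 3 Double zeros and Hermite interpolation

Inequality (6) forces $Q(v,v)+w$ to vanish doubly wherever $v$ vanishes. A tangent vector with $k-1$ zeros thus imposes $2k-2$ conditions on the $k$ coordinates of $w$. This system is overdetermined exactly when $k\ge3$. Lemma 2 says nothing about how $w$ depends on $v$, and we use the surplus conditions to show that the dependence is quadratic.

**Lemma 3 (Interpolation Arc).** *Suppose $\dim T_{\theta_0}=k$. There is an analytic arc in the interior of $\mathcal X$, parametrized by an open interval $J$, such that for all $\theta$ near $\theta_0$ no nonzero $v\in T_\theta$ has $k$ zeros in $J$, counted with multiplicity.*

*Proof.* By analyticity, any open ball in $\mathcal X$ contains $k$ points at which evaluation is injective on $T_{\theta_0}$. Take a polynomial curve in the ball that passes sufficiently close to these points. A basis of $T_{\theta_0}$ remains independent along it, so its Wronskian is nonzero at some point $x_0$. The determinant for Hermite interpolation, written with divided differences, is continuous in $\theta$ and in the $k$ nodes. When all nodes equal $x_0$, it is a nonzero multiple of the Wronskian. Take $J$ to be a short interval about $x_0$. ∎

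For the rest of this section assume $(\mathrm U_\eta)$ and $k\ge3$. Fix a regular $\theta$ and a sufficiently short arc, whose points we identify with $J$. Let $\mathcal V$ be the set of nonzero $v\in T_\theta$ with $k-1$ distinct zeros in $J$. These zeros are simple, so $\mathcal V$ is open. Each $(k-1)$-subset $S\subset J$ is the zero set of a vector $v_S\in\mathcal V$, unique up to scale.

For $v\in\mathcal V$, the vector $w=w(v)$ in (6) is unique, since the difference of two solutions has $2k-2\ge k$ zeros. In particular, $w$ is homogeneous of degree two.

**Lemma 4 (Quadratic on Planes).** *Let $S\subset J$ have $k-2$ points, and let $T_S$ be the plane of tangent vectors vanishing on $S$. On $\mathcal V\cap T_S$, the map $w$ agrees with a homogeneous quadratic map.*

*Proof for $k\ge4$.* The value and the derivative of $w(v)$ at each point of $S$ are those of $-Q(v,v)$. These are $2k-4\ge k$ Hermite conditions at nodes that do not depend on $v$. Hence $w(v)$ is a fixed linear function of $Q(v,v)$. ∎

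For $k=3$ this argument is one condition short. The missing condition comes from comparing different values of $\theta$, and is derived in Appendix A.

**Theorem 5 (Rank-One Hessians).** *There is a symmetric bilinear map $\Gamma:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ such that the forms $H_x(u,v)=Q(u,v)(x)-\omega_x(\Gamma(u,v))$ satisfy*
$$H_x(u,\cdot)\wedge\omega_x=0\qquad(u\in\mathbb R^k,\ x\in\tilde{\mathcal X}). \tag{7}$$
*Where $\omega_x\ne0$, this means that $H_x=c_x\,\omega_x\otimes\omega_x$ for a scalar $c_x$. For such $x\in\mathcal X$ and all $y$,*
$$|c_x|\le C,\qquad \ell'c_x+\ell''\ge\eta(\ell')^2. \tag{8}$$

*Proof.* We first show that $w$ is quadratic on all of $\mathcal V$, using an interpolation lattice of the type of Chung and Yao (1977). Fix a set $Z=\{z_0,\dots,z_k\}\subset J$ of $k+1$ points. Among the vectors $v_S$ with $S\subset Z$, the quadratic form $\omega_{z_i}\omega_{z_j}$ ($i\ne j$) is nonzero exactly at $S=Z\setminus\{z_i,z_j\}$. We can therefore choose $\Gamma$ so that $e(v)=w(v)+\Gamma(v,v)$ vanishes at all these vectors.

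We prove $e(v_S)=0$ for every $S$ by induction on $|S\setminus Z|$. Remove from $S$ a point outside $Z$, leaving $S'$. At least three points $z\in Z$ lie outside $S'$. The vectors $v_{S'\cup\{z\}}$ span distinct lines in the plane $T_{S'}$, and $e$ vanishes on them by induction. A quadratic form on a plane that vanishes on three lines is zero. By Lemma 4, $e(v_S)=0$.

Thus $|H_x(v,v)|\le C\omega_x(v)^2$ for all $v\in\mathcal V$ and $x\in\mathcal X$. For $x$ on the arc, $\omega_x$ changes sign on some open ball contained in $\mathcal V$. This remains true for all $x$ in an open subset of $\mathcal X$. For these $x$, the form $H_x(v,v)$ vanishes on a relatively open part of $\ker\omega_x$, so it equals $\omega_x(v)\lambda(v)$ for a linear form $\lambda$. Since $|\lambda|\le C|\omega_x|$ on the ball, $\lambda$ is a multiple of $\omega_x$. This proves (7) on an open set of inputs, and analyticity extends it to $\tilde{\mathcal X}$.

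If $\omega_x\neq0$, then (7) and symmetry give $H_x=c_x\omega_x\otimes\omega_x$. To obtain (8), apply (5) and (6) to any $v\in\mathcal V$ with $v(x)\ne0$. ∎

## 4 Rigidity

**Theorem 6 (Rigidity).** *Let $\mathcal F$ be an analytic model of dimension $k\ge3$ that satisfies $(\mathrm U_0)$.*

1. *Every regular point has a neighborhood on which $\mathcal F$ is a GLM with convex composite losses.*
2. *If the model is identifiable, a single such representation holds on all of $\Theta$.*
3. *If $(\mathrm U_\eta)$ holds with $\eta>0$, the composite losses in both statements are $\eta$-exp-concave.*

We treat $\Gamma$ as an affine connection and show that it is flat. Using a connection to straighten a family of foliations is a classical idea of web geometry (Blaschke and Bol, 1938).

*Proof.* Assume $(\mathrm U_\eta)$ with $\eta\ge0$. Let $\theta_0$ be a regular point or, in the identifiable case, any point of $\Theta$. In both cases we may take $m=k$, and $\theta_0$ is a limit of regular points. Fix an arc as in Lemma 3.

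**Step 1: An analytic connection.** Regard (7) as a linear system for $\Gamma$, with coefficients analytic in $\theta$. Suppose that $\Gamma_0$ solves the homogeneous system at $\theta_0$. Along the arc $\omega_x\neq0$, so the function $\Gamma_0(v,v)\in T_{\theta_0}$ is a continuous multiple of $v^2$ there. If $v$ has $k-1$ simple zeros, then $\Gamma_0(v,v)$ has $2k-2$ zeros and so vanishes. Such $v$ form an open set, and hence $\Gamma_0=0$.

Some finite square subsystem is therefore invertible at $\theta_0$. Its solution $\Gamma(\theta)$ is analytic on a ball about $\theta_0$. At regular points it coincides with the map from Theorem 5. It thus satisfies (7) on an open subset of the ball, and hence on the whole ball. Let $\nabla$ be the torsion-free connection with Christoffel symbols $\Gamma$. Then $\nabla\omega_x=H_x$.

**Step 2: Flatness.** Take $k+1$ points on the arc, and call their one-forms $\omega_0,\dots,\omega_k$. Any $k$ of these are independent. Each is closed and satisfies $\nabla_u\omega_j=c_j\omega_j(u)\,\omega_j$. For coordinate vector fields $u,v$, the curvature operator therefore acts by
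$$(\nabla_u\nabla_v-\nabla_v\nabla_u)\,\omega_j=(dc_j\wedge\omega_j)(u,v)\;\omega_j .$$
A linear operator in dimension $k$ with $k+1$ eigenvectors in general position is scalar. So the two-form $\rho=dc_j\wedge\omega_j$ does not depend on $j$, and $\rho\wedge\omega_j=0$ for every $j$. Expand $\rho$ in the basis $\omega_1,\dots,\omega_k$. Since $k\ge3$, wedging with a third basis element shows that the coefficient of each $\omega_i\wedge\omega_l$ is zero. Hence $\nabla$ is flat.

**Step 3: Local links.** A flat torsion-free analytic connection has local analytic coordinates in which $\Gamma=0$. Work on a ball in such coordinates and fix $x\in\mathcal X$. If $\omega_x$ vanishes identically, then $f_\theta(x)$ is constant on $\Omega$, and we take $a_x=0$.

Otherwise, (7) says that the direction of $\omega_x$ is locally constant where $\omega_x\neq0$. By analyticity, $\omega_x$ is parallel to one vector $a_x$ on the whole ball. Hence $f_\theta(x)=\varphi_x(\langle a_x,\theta\rangle)$ for a nonconstant analytic $\varphi_x$, and $c_x=\varphi_x''/(\varphi_x')^2$. The absolute value of this ratio tends to infinity at any zero of $\varphi_x'$. By (8), no such zero occurs at a limit of regular points. Changing the sign of $a_x$ if necessary, we may take $\varphi_x'>0$ at $\theta_0$. The composite loss $L=\ell(y,\varphi_x(\cdot))$ satisfies
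$$L''=(\varphi_x')^2(\ell''+\ell'c_x)\ge\eta(L')^2$$
at regular points by (8), and at their limits by continuity. If $\theta_0$ is regular, we can take a ball consisting of regular points. This proves statement 1 and the corresponding part of statement 3.

**Step 4: Global links.** Now assume identifiability, so that $\Theta$ is homeomorphic to $\mathcal F$. The local connections agree on overlaps by the uniqueness in Step 1.

The set $\Theta$ and each level set $\{\theta\in\Theta:f_\theta(x)=t\}$ are connected. If one of them split into two nonempty compact parts, we could choose $f$ and $g$ from different parts at minimal supremum distance. The function $h$ of Lemma 1 would belong to the same set and be strictly closer to both, which is impossible.

Fix an $x$ for which $f_\theta(x)$ is not constant. By Step 3, near each point of $\Theta$ the scalar $c_x(\theta)$ is an analytic function of $f_\theta(x)$. The germ of this function is locally constant along each level set, and hence constant along it. By compactness, any neighborhood of one level set contains all level sets with nearby values. The germs therefore combine into one analytic function $\bar c_x$ on the interval $\{f_\theta(x):\theta\in\Theta\}$.

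Choose $\psi_x$ with $\psi_x'>0$ and $\psi_x''=-\bar c_x\psi_x'$, and put $u_x(\theta)=\psi_x(f_\theta(x))$. Near $\Theta$,
$$\nabla du_x=(\psi_x'c_x+\psi_x'')\,\omega_x\otimes\omega_x=0 .$$
A parallel one-form on a connected open set is determined by its value at one point. Choose $x_1,\dots,x_k$ with $\omega_{x_i}$ independent at one point, and put $D=(u_{x_1},\dots,u_{x_k})$. Then $D$ has rank $k$ throughout $\Theta$, and every $u_x$ has the form $\langle a_x,D\rangle+b_x$. This gives (2) with $\varphi_x(t)=\psi_x^{-1}(t+b_x)$. The inequality $L''\ge\eta(L')^2$ follows as in Step 3. ∎

Together with Section 2.3, this is an exact local characterization. For $k\ge3$ and $\eta>0$, a regular point has a compact neighborhood whose model satisfies $(\mathrm U_\eta)$ if and only if the model is a GLM with $\eta$-exp-concave composite losses near that point.

In the identifiable case, the intervals $\langle a_x,D(\Theta)\rangle$ do not change when $D(\Theta)$ is replaced by its convex hull. Under $(\mathrm U_\eta)$, the class $\mathcal F$ is therefore a full-dimensional subset of an $\eta$-exp-concave GLM with a convex parameter set.

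## 5 Slow rates

A learner is *proper* if its output, possibly randomized, belongs to $\mathcal F$.

**Corollary 7 (Slow Rates).** *Let $\mathcal F$ be an analytic model of dimension at least three. Suppose that near some regular point it is not a GLM with convex composite losses. For instance, suppose that (3) has no solution $c$ at that point. Then stochastic mixability fails for some finitely supported distribution. Moreover, there is $\kappa>0$ such that for every $n\geq 1$ and every proper learner $\hat f_n$,*
$$\sup_{\mathsf P}\Bigl(\mathsf E\,\mathsf P\ell_{\hat f_n}-\min_{f\in\mathcal F}\mathsf P\ell_f\Bigr)\ge\frac{\kappa}{\sqrt n}.$$
*The supremum can be restricted to distributions on one finite subset of $\mathcal X\times\{y_+,y_-\}$.*

*Proof.* Apply Theorem 6 with label set $\{y_+,y_-\}$. It gives a finitely supported $\mathsf P$ with minimizers $f_1,f_2$ such that $Z=\ell_{f_1}-\ell_{f_2}$ has $\mathsf PZ=0$ and $s^2=\mathsf PZ^2>0$. The rest is Le Cam's two-point method.

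Put $B=\max|Z|$, $\tau=1/(4B\sqrt n)$ and $d\mathsf P_\pm=(1\mp\tau Z)\,d\mathsf P$. For any $f\in\mathcal F$, the excess risks under $\mathsf P_+$ and $\mathsf P_-$ sum to at least
$$\mathsf P_+(\ell_f-\ell_{f_1})+\mathsf P_-(\ell_f-\ell_{f_2})=2\mathsf P(\ell_f-\ell_{f_1})+\tau s^2\ge\tau s^2 .$$
Since $\chi^2(\mathsf P_\pm^n\|\mathsf P^n)=(1+\tau^2s^2)^n-1\le e^{1/16}-1$, the total variation distance between $\mathsf P_+^n$ and $\mathsf P_-^n$ is at most $1/2$. One of the two expected excess risks is therefore at least $\tau s^2/4$. ∎

The next result shows that a trainable output layer on top of trainable features is enough to cause this.

**Corollary 8 (Trainable Features).** *Consider an analytic model*
$$f_\theta(x)=\sigma\Bigl(\alpha+\sum_j\beta_jN_j(\vartheta,x)\Bigr),\qquad\theta=(\alpha,\beta,\vartheta),$$
*with $\sigma$ and the $N_j$ analytic and $\sigma'>0$. Suppose that the features $N_j(\vartheta,\cdot)$ span an infinite-dimensional space as $\theta$ ranges over $\Omega$. Then the conclusions of Corollary 7 hold, whatever the compact set $\Theta$ with nonempty interior.*

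*Proof.* The dimension and the property of being a GLM are unaffected by $\sigma$. We therefore work with $g=\alpha+N$, where $N=\sum_j\beta_jN_j$, and with its tangent spaces $T_\theta$. Take a ball of regular points on which $N$ is nonconstant in $x$. On this ball $T_\theta$ is nowhere locally constant. Otherwise one finite-dimensional space would contain $N_j=\partial g/\partial\beta_j$ for an open set of parameters, and by analyticity for all of them.

If $k\le2$, then $T_\theta=\operatorname{span}\{1,N\}$ contains all derivatives of $N$ and is locally constant. So $k\ge3$.

Suppose that (3) holds on the ball. Taking $u$ in the direction of $\alpha$ gives $cT_\theta\subset T_\theta$. As $1\in T_\theta$, the function $c$ lies in $T_\theta$ and satisfies a polynomial equation. Being analytic, it is constant in $x$. Next take $u=(0,\beta,0)$. Then $\partial_ug=N$ and $\partial_u\partial_vg\in T_\theta$, so $cNT_\theta\subset T_\theta$. Hence $cN$ is also constant, which forces $c=0$. All second derivatives of $g$ then lie in $T_\theta$, so $T_\theta$ is locally constant, a contradiction. ∎

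The hypothesis holds already for the curves $\alpha+\beta e^{\vartheta x}$. It also holds for fully connected tanh networks of any width and depth. Their feature span is invariant under dilations of $x$ and contains a bounded nonconstant function, whereas a finite-dimensional dilation-invariant space of analytic functions on $\mathbb R^d$ consists of polynomials.

## 6 Two-parameter models

When $k=2$, the interpolation problem of Section 3 has as many unknowns as conditions. For curves, the obstruction then disappears.

**Theorem 9 (Two Parameters).** *Let $g_\theta(x)$ be analytic near $(\theta,x)=(0,0)\in\mathbb R^2\times\mathbb R$. Suppose that $\theta\mapsto(g_\theta(0),g_\theta'(0))$ has nonsingular derivative at $0$. Then there are a compact interval $\mathcal X$, a compact neighborhood $\Theta$ of $0$, and $M>0$ such that the functions $f_\theta=\frac12+M(g_\theta-g_0)$ take values in $[\frac14,\frac34]$ and form a class that is $\frac18$-stochastically mixable for squared loss under every distribution on $\mathcal X\times[0,1]$.*

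*For $g_\theta(x)=\alpha+\vartheta x+\vartheta^2x^2$, this class is not a GLM on any open set.*

*Proof.* We may assume $g_0=0$. For $\theta,\theta'$ near $0$, put $\Delta=g_\theta-g_{\theta'}$ and $\rho=|\theta-\theta'|$. The quantity $|\Delta(0)|+|\Delta'(0)|$ is at least a constant times $\rho$, while $\Delta'$ and $\Delta''$ are $O(\rho)$. So there are $\kappa>0$ and a short interval $\mathcal X=[-r,r]$ such that either $|\Delta|\ge\kappa\rho$ throughout $\mathcal X$ or $|\Delta'|\ge\kappa\rho$ throughout $\mathcal X$. In both cases, if $\xi$ minimizes $|\Delta|$ on $\mathcal X$, then $|\Delta(x)|\ge\kappa\rho|x-\xi|$.

The value and slope at $\xi$ are coordinates for $\theta$, uniformly in $\xi$. Let $\theta_\lambda$ be the $\lambda$-mixture of $\theta$ and $\theta'$ in these coordinates. The function $e=g_{\theta_\lambda}-\lambda g_\theta-(1-\lambda)g_{\theta'}$ has a double zero at $\xi$. Taylor's theorem in the parameter gives $e''=O(\lambda(1-\lambda)\rho^2)$. Hence, for a constant $C_1>0$,
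$$|e|\le C_1\lambda(1-\lambda)\Delta^2\qquad\text{on }\mathcal X. \tag{9}$$

For small $r$, the endpoint values $g_\theta(\pm r)$ are also coordinates near $0$. Let $\Theta$ be the square $|g_\theta(\pm r)|\le\varepsilon$, and put $M=4C_1$. Choose $\varepsilon$ so small that $M|g_\theta|\le1/4$ on $\mathcal X$. Then (9) places $g_{\theta_\lambda}$ between $g_\theta$ and $g_{\theta'}$, so $\theta_\lambda\in\Theta$.

The class $\mathcal F$ thus satisfies (4) with $1/4$ in place of $C$. Squared loss is $2$-Lipschitz on $[0,1]$, so the corresponding $h$ obeys
$$\ell_h\le\lambda\ell_f+(1-\lambda)\ell_g-\tfrac12\lambda(1-\lambda)(f-g)^2 .$$
Take $g=f^*$, integrate, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $\mathsf PZ_f\ge\frac12\mathsf P(f-f^*)^2\ge\frac18\mathsf PZ_f^2$. Since $e^t\le1+t+t^2$ for $t\le1$, we obtain $\mathsf Pe^{-Z_f/8}\le1$.

For the example, suppose that (3) holds for $g$. As in Corollary 8, the intercept makes $c$ constant in $x$. Then
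$$2x^2-c(x+2\vartheta x^2)^2\in\operatorname{span}\{1,\ x+2\vartheta x^2\}.$$
For $\vartheta\ne0$, the quartic term forces $c=0$, and the inclusion is then false. ∎

In this example, no $C^2$ change of coordinates makes the loss convex in the parameter, even locally. Convexity for both labels $0$ and $1$ would give $|Q(v,v)|\le Cv^2$ for every $v$ in the new coordinates. That implies (3), which does not depend on the coordinates.

## 7 Discussion

For analytic models of dimension at least three, stochastic mixability under every distribution forces the structure of an exp-concave GLM. Outside GLMs, a rate faster than $1/\sqrt n$ requires either an assumption on the distribution or an improper learner. For bounded squared loss, improper learners attain $\tilde O(1/n)$ over parametric classes (Rakhlin, Sridharan and Tsybakov, 2017). Corollary 7 therefore gives a polynomial gap between proper and improper learning for each such model. The exceptional role of dimension two recalls Debreu's (1960) theorem on additive utility, where independence forces an additive form for three or more factors but not for two.

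Theorem 6 determines the form of the functions, but it does not determine the possible shapes of $D(\Theta)$. One case is easy. Suppose that the model is identifiable and that, for each $z\ne0$, the vectors $a_x$ orthogonal to $z$ span $z^\perp$. The function $h$ of Lemma 1 agrees with $f$ and $g$ wherever they agree, so its linear parameter lies strictly inside the segment joining theirs. The compact set $D(\Theta)$ is then convex. We leave the general case open, along with a global statement for models that are not identifiable.

The proof also uses scalar predictions and a continuum of inputs, the latter to produce double zeros. It would be interesting to know what replaces the GLM for multiclass prediction, and how much rigidity survives on a large finite input space.

## References

- W. Blaschke and G. Bol. *Geometrie der Gewebe*. Springer, 1938.
- K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.*, 14, 1977.
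- G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press, 1960.
- T. van Erven, P. Grünwald, M. Reid and R. Williamson. Mixability in statistical learning. *NIPS*, 2012.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.
- P. Kamalaruban, R. Williamson and X. Zhang. Exp-concavity of proper composite losses. *COLT*, 2015.
- G. Lecué and S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli*, 16, 2010.
- W. S. Lee, P. Bartlett and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory*, 44, 1998.
- N. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.
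- N. Mehta and R. Williamson. From stochastic mixability to fast rates. *NIPS*, 2014. arXiv:1406.3781.
- S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Trans. Inform. Theory*, 54, 2008.
- S. Mendelson and R. Williamson. Agnostic learning nonconvex function classes. *COLT*, 2002.
- A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

## Appendix A: Proof of Lemma 4 for $k=3$

Restrict the model to the arc, so that $x$ is a real variable near the center $x_0$ of $J$. Let $\theta$ range over a small neighborhood of the given regular point. Primes denote derivatives in $x$, and letter subscripts denote partial derivatives. By Lemma 3, the values $(f,f',f'')$ at any point of $J$ are coordinates for $\theta$. The functions $f=f_\theta$ therefore solve an analytic equation
$$f'''=G(x,f,f',f'').$$

We use only the property $Q(v,v)+w(v)=O(v^2)$, which holds at every nearby $\theta$. An analytic substitution $f\mapsto Y(x,f)$ with $Y_f\ne0$ replaces $v$ by $Y_fv$ and $Q(v,v)+w$ by $Y_f(Q(v,v)+w)+Y_{ff}v^2$. It therefore preserves this property, the zeros of tangent vectors, and the map $w$ on $\mathbb R^3$.

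**Step 1: The slopes at two points are affinely related.** For $a,b$ near $x_0$, put $\delta=b-a$, $s=f(a)$, $t=f(b)$ and $p=f'(a)$. Introduce the divided differences
$$\mu=f[a,b],\qquad\nu=f[a,a,b],\qquad\Delta=f[a,a,b,b].$$
The triple $(s,\mu,\nu)$ gives coordinates for $\theta$ that depend analytically on $(a,b)$, including at $\delta=0$. We have
$$t=s+\delta\mu,\qquad p=\mu-\delta\nu,\qquad f'(b)=\mu+\delta\nu+\delta^2\Delta .$$

Let $\delta\ne0$. The tangent vector $v=\partial_\nu f$ vanishes at $a$ and $b$, so $Q(v,v)+w(v)$ has double zeros at both points. The function $\partial_\nu^2f$ vanishes at $b$ and doubly at $a$. The difference of these two functions lies in $T_\theta$ and has three zeros. Hence
$$\partial_\nu^2f=Q(v,v)+w(v). \tag{10}$$
In particular, $f'(b)$ is affine in $\nu$. So $\Delta=\Delta_0+\Delta_1\nu$, with $\Delta_0$ and $\Delta_1$ analytic in $(a,b,s,\mu)$, and
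$$f'(b)=Ap+B,\qquad A=-(1+\delta\Delta_1). \tag{11}$$
For $\delta\neq0$ we regard $A$ and $B$ as functions of $(a,s,b,t)$. At $\delta=0$ we have $6\Delta=G(a,s,\mu,2\nu)$. Therefore
$$G=G_0(x,f,f')+G_1(x,f,f')f'',\qquad\Delta_1|_{\delta=0}=\tfrac13G_1(a,s,\mu).$$

**Step 2: Differential identities.** Differentiate (11) in $a$, with $\theta$ and $b$ fixed. This gives
$$f''(a)=Ep^2+Fp+K,\qquad E=-A_s/A, \tag{12}$$
where $E,F,K$ are functions of $(a,s,b,t)$. Differentiating (12) in $b$ gives
$$(\partial_b+(Ap+B)\partial_t)(Ep^2+Fp+K)=0 .$$
For fixed $(a,s,b,t)$ the slope $p$ ranges over an interval, so the coefficients of $p^3$ and $p^2$ vanish:
$$E_t=0,\qquad E_b+AF_t=0. \tag{13}$$

In the variables $(a,b,s,\mu)$,
$$E=\frac{\partial_\mu\Delta_1-\delta\,\partial_s\Delta_1}{1+\delta\Delta_1}.$$
Thus $E=E(a,s,b)$ extends analytically to $b=a$, where it equals $\frac13\partial_\mu G_1(a,s,\mu)$. It follows that $G_1=g(x,f)+g_1(x,f)f'$.

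The substitution $f\mapsto Y(x,f)$ adds $3(Y_{xf}+Y_{ff}f')/Y_f$ to $G_1$. Choose $Y$ with $Y_{ff}/Y_f=-g_1/3$, and repeat the construction for the new family. We may then assume
$$G_1=g(x,f),\qquad E(a,s,a)=0 .$$

Now differentiate (12) in $a$. The result is
$$G_0(a,s,p)=(\partial_a+p\,\partial_s)(Ep^2+Fp+K)+(2Ep+F-g)(Ep^2+Fp+K).$$
So the analytic function $G_0$ is a cubic in $p$. Its coefficients $\gamma_j(a,s)$ do not depend on $(b,t)$, and three of them are
$$\gamma_3=E_s+2E^2, \tag{14}$$
$$\gamma_1=F_a+K_s+2EK+(F-g)F, \tag{15}$$
$$\gamma_0=K_a+(F-g)K. \tag{16}$$
Letting $b\to a$ in (14) gives $\gamma_3=0$, so $E_s=-2E^2$. Exchanging $(a,s)$ with $(b,t)$ replaces $A$ by $1/A$. Hence $\tilde E=A_t/A$ satisfies $\tilde E_t=-2\tilde E^2$, which says that $A^2$ is affine in $t$.

**Step 3: $E$ vanishes identically.** Suppose not. Since $E(a,s,a)=0$, there is a small box in $(a,s,b,t)$ on which $\delta$, $E$ and $E_b$ are all nonzero. The equation $E_s=-2E^2$ gives $E=1/(2r)$, where $r=s-s_0(a,b)$. Replacing $f$ by $-f$ if necessary, assume $r>0$.

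From $A_s/A=-1/(2r)$ we get $A^2=(\alpha+\beta t)/r$, where $\alpha$ and $\beta$ depend only on $(a,b)$. By (13),
$$F_t=\kappa(a,b)\,r^{-3/2}(\alpha+\beta t)^{-1/2},\qquad\kappa\ne0 .$$
After shrinking the box, $\beta$ is either identically zero or nowhere zero. Integration in $t$ gives
$$F=F^0(a,s,b)+z(a,b,t)\,r^{-3/2},$$
where $z=\kappa\alpha^{-1/2}t$ in the first case and $z=(2\kappa/\beta)(\alpha+\beta t)^{1/2}$ in the second. We may assume $z\ne0$ on the box. In both cases, for fixed $(a,b)$, the function $z$ is nonconstant in $t$ and
$$z_a\in\operatorname{span}\{z,z^{-1}\}. \tag{17}$$

Equation (15) reads $(rK)_s=r\bigl(\gamma_1-F_a-(F-g)F\bigr)$. Integration in $s$ gives
$$K=K^0+zK^1-2z_ar^{-1/2}+z^2r^{-2}+\zeta r^{-1},$$
where $K^0$ and $K^1$ depend only on $(a,s,b)$, and $\zeta$ depends only on $(a,b,t)$.

Substitute this into (16), and then fix $(a,b)$. Let $W$ be the space of functions of $t$ spanned by $1,z,z^2,z_a,\zeta$. For each $s$, the functions $\gamma_0$ and $(F^0-g)K$ lie in $W$. Modulo $W$, the remaining terms are
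$$K_a\equiv-2z_{aa}r^{-1/2}+2zz_ar^{-2}+\zeta_ar^{-1},$$
$$zr^{-3/2}K\equiv-2zz_ar^{-2}+z^3r^{-7/2}+z\zeta r^{-5/2}.$$
Adding them shows that, for every $s$ in an interval,
$$z^3r^{-7/2}+z\zeta r^{-5/2}+\zeta_ar^{-1}-2z_{aa}r^{-1/2}\in W .$$
The four powers of $r$ are linearly independent functions of $s$. Hence $z^3\in W$ and $z\zeta\in W$.

By (17), $W\subset\operatorname{span}\{z^{-1},1,z,z^2,\zeta\}$. Distinct powers of $z$ are linearly independent, so $z^3\in W$ forces $\zeta$ to be a Laurent polynomial in $z$ of degree exactly three. Every element of $W$ then has degree at most three, while $z\zeta\in W$ has degree four. This contradiction shows that $E\equiv0$.

**Step 4: The third interpolation condition.** By (12), $f''(a)$ is now affine in $p$, and hence in $\nu$. By (10), $Q(v,v)+w(v)$ has a triple zero at $a$. Shorten $J$ so that this applies to all distinct $a,b\in J$.

Every $v\in\mathcal V$ that vanishes at $a$ is a multiple of $\partial_\nu f$, with $b$ its other zero. So $w(v)$ is the unique element of $T_\theta$ whose value and first two derivatives at $a$ are those of $-Q(v,v)$. This element depends quadratically on $v$, which proves Lemma 4 with $S=\{a\}$. ∎
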